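# ProbeCover: Selecting Agent Skills with a Near-Optimal Number of Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing $k$ of $m$ agent skills requires rollouts, and the SkillCover guarantee needs $\tilde O(mk/\varepsilon^4)$ of them to reach coverage $(1-1/\mathrm e)\mathrm{OPT}-\varepsilon$. We give an adaptive polynomial-time selector, ProbeCover, that needs $\tilde O(mk/\varepsilon^2)$. For every fixed ratio below $1-1/\mathrm e$, we determine the minimax number of rollouts up to constants: it is $\Theta(m(k+\log(1/\delta))/\varepsilon^2)$ at failure probability $\delta$, once $m/k$ exceeds a constant. At exactly $1-1/\mathrm e$, our upper and lower bounds differ by a factor $O(\log^3(2\min\{k,1/\varepsilon\}))$. For fixed $k\ge2$, the complexity jumps from $\Theta(m/\varepsilon^2)$ to $\Theta(m\log m/\varepsilon^2)$ at the ratio $1-(1-1/k)^k$, even with unlimited computation. Greedy selection from a full calibration matrix needs $\Omega(mk/\varepsilon^3)$ rollouts, so no sharper analysis of that protocol can give these rates.

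## 1 Introduction

Before a team can decide which skills its agent should keep, it has to try them on tasks. Each trial is a costly agent run with a random outcome. A library is valued by its best expected score on each task, so the trials must explore new tasks and also repeat old ones.

Suppose the baseline succeeds with probability 0.5 on every task. One skill behaves identically. Another succeeds with probability 0.6 on half of the tasks and 0.4 on the rest. Their coverage values are 0 and 0.05, yet one rollout per task cannot tell them apart. Some repetition is necessary. Repeating every skill equally on every task, however, multiplies two sample sizes of order $\varepsilon^{-2}$.

The main theorem of SkillCover (Anonymous, 2026, Theorem 2) pays this product. With $n$ tasks and $q$ independent bounded rollouts per task–skill cell, greedy selection reaches $(1-1/\mathrm e)\mathrm{OPT}$ up to an error

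$$O\left(\sqrt{\frac{k\log(\mathrm em/k)+\log(1/\delta)}{n}}+\sqrt{\frac{\log(mn/\delta)}{q}}\right).$$

For a total of $N$ rollouts, this is $\tilde O((mk/N)^{1/4})$ at best. That paper leaves open how to select without measuring the whole matrix. We show that the optimal error is $\tilde\Theta((mk/N)^{1/2})$.

Our results are as follows.

- We give a polynomial-time selector with ratio $1-(1-1/k)^k-\gamma$. It uses $O(m(k+\log(2/\delta))\varepsilon^{-2}\log^3(2/\gamma))$ rollouts in expectation and assumes no gaps or margins.
- We prove a lower bound for all adaptive selectors and every constant ratio. It matches in $m$, $k$, $\varepsilon$ and $\delta$ simultaneously.
- We show that $1-(1-1/k)^k$ is the threshold for selection with a number of rollouts linear in $m$, and that full-matrix greedy is polynomially suboptimal.

## 2 ProbeCover: Adaptive Calibration

**Skills, tasks and coverage.** We keep the SkillCover objective. The pool is $V=\{1,\dots,m\}$, the baseline is $0$, and $1\le k\le m$. Skill $e$ has mean score $u_e(z)\in[0,1]$ on task $z$. For a set or list $S$ of skills and a task $Z\sim P$, put

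$$M_S(z)=\max_{e\in S\cup\{0\}}u_e(z),\qquad F(S)=\mathbb E[M_S(Z)-u_0(Z)],\qquad \mathrm{OPT}=\max_{|S|\le k}F(S).$$

Write $\rho_k=1-(1-1/k)^k$. Logarithms are natural unless a base is shown.

**Random libraries.** The selector maintains a distribution $p$ on $V$. Let $G(p)$ be the expected coverage of $k$ independent draws from $p$. This function is concave. Its gradient is proportional to the expected marginal gains $d_e=(u_e(Z)-M_R(Z))_+$, where $R$ lists $k-1$ independent draws from $p$.

**Probes.** A probe measures $d_e$ at a given resolution. Each round picks one resolution at random, and fine resolutions are picked rarely. Probes deliberately underestimate, so that refining an accurate probe can only raise its value. This yields a nonnegative, nearly unbiased estimate $X_e$. A random candidate beats $R$ with probability at most $1/k$, so sequential tests dismiss most candidates cheaply.

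**Allocation across skills.** Let $H=\log(\mathrm em/k)$, so that $1\le H\le m/k$. Skill $e$ is probed with probability

$$s_e(p)=\min\{1,(1+\sqrt{mp_e})/H\}. \tag{1}$$

The distribution is updated by mirror ascent. We use the Bregman divergence $\mathcal B$ of $\sum_e\psi(p_e)$, where $\psi(x)=x\log x-4H\sqrt{x/m}$.

**Algorithm 1** ProbeCover

**Require:** $\varepsilon=2^{-L}$ and $\gamma=2^{-\Lambda}$ with integers $L,\Lambda\ge1$; $\delta\in(0,1)$.

1. Set $\eta=\varepsilon/(18\Lambda)$, $\lambda=\eta/H$ and $T=\lceil(5k+3\log(2/\delta))/(\lambda\varepsilon)\rceil$. Let $p_1$ be uniform.
2. For $t=1,\dots,T$:
   - Draw a task $Z$ and a list $R$ of $k-1$ independent samples from $p_t$.
   - Put each skill $e$ in a set $Q$ independently with probability $s_e=s_e(p_t)$.
   - Draw one level, common to all skills. For $e\in Q$, compute $X_e$ from (2), using the probes of Appendix B.3.
   - Set $\hat g_e=\mathbf 1\{e\in Q\}X_e/s_e$, $W=k\langle p_t,\hat g\rangle$ and $g_t=\hat g\,\mathbf 1\{\lambda W\le1\}$.
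   - Let $p_{t+1}$ maximize $\eta\langle g_t,p\rangle-\mathcal B(p,p_t)$ over distributions $p$.
3. Round $\bar p=T^{-1}\sum_{t\le T}p_t$ to a library by Lemma 9.

## 3 Coverage Guarantees and Rollout Lower Bounds

**One sampling cost.** With probability $1-\delta$, ProbeCover reaches $(\rho_k-\gamma)\mathrm{OPT}-\varepsilon$. Its expected number of rollouts is

$$O\left(\frac{m\,(k+\log(2/\delta))}{\varepsilon^2}\,\log^3\frac2\gamma\right)$$

(Theorem 1). Since $\rho_k$ exceeds $1-1/\mathrm e$ by order $1/k$, this includes the exact SkillCover target (Corollary 1).

**Optimality.** Any constant ratio requires $\Omega(m(k+\log(1/\delta))/\varepsilon^2)$ rollouts (Theorem 2). The factor $k$ arises because a useful skill may help on only a $1/k$ fraction of tasks.

**The best ratio at linear cost.** Exceeding $\rho_k$ can require finding skills that look ordinary individually but fit together unusually well. For fixed $k\ge2$, this costs exactly one further factor of order $\log m$ (Theorem 3). Appendix A states all results formally.

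## 4 Comparison with Full-Matrix Calibration

Table 1 compares rollout counts at constant failure probability. Lower bounds assume that $m/k$ is large enough and $\varepsilon$ is small enough.

*Table 1: Rollouts needed for additive error $\varepsilon$.*

| Scores | Selector | Ratio | Rollouts |
|---|---|---|---|
| Noisy | Full-matrix greedy (Anonymous, 2026) | $1-1/\mathrm e$ | $O(mk\varepsilon^{-4}\log(\mathrm em/k)\log(m/\varepsilon))$ |
| Noisy | Full-matrix greedy (Proposition 1) | $1-1/\mathrm e$ | $\Omega(mk\varepsilon^{-3})$ |
| Noisy | ProbeCover | $1-1/\mathrm e$ | $O(mk\varepsilon^{-2}\log^3(2\min\{k,1/\varepsilon\}))$ |
| Noisy | ProbeCover | fixed, below $1-1/\mathrm e$ | $O(mk\varepsilon^{-2})$ |
| Noisy | Every selector | fixed, positive | $\Omega(mk\varepsilon^{-2})$ |
| Exact, binary | Greedy (Neoh et al., 2026) | $1-1/\mathrm e$ | $O(mk\varepsilon^{-2}\log(\mathrm em/k))$ |
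| Exact | ProbeCover | $\rho_k$ | $O(mk\varepsilon^{-2})$ |

The saving does not rely on a larger supply of tasks. For fixed $\gamma$ and $\delta$, ProbeCover draws $O(k\log(\mathrm em/k)/\varepsilon^2)$ tasks, the same order as the SkillCover bound.

## 5 Related Work

**Selection from sampled tasks.** Apart from SkillCover, the closest work is Neoh et al. (2026), where each query reveals an exact binary utility. Their Theorem 4.3 uses $O(m(\log\binom mk+\log(2/\delta))/\varepsilon^2)$ queries. They also give instance-dependent savings and an $\Omega(m/\varepsilon^2)$ lower bound for $k=1$. Theorem 1 allows noisy scores, and in their own model it replaces $\log\binom mk$ by $k$.

**Noisy and online submodular maximization.** Singla et al. (2016), Chen et al. (2023) and Quinn & Aggarwal (2026) work with noisy observations of set values or marginal gains. Rollouts do not directly supply these, because a maximum of scores is biased for a maximum of means. Harvey et al. (2020) obtain approximate regret $O(\sqrt{kT\log(m/k)})$ with full information. The concave relaxation by independent draws is known; see Dughmi et al. (2011) and, for online learning of maxima, Pasteris et al. (2019; 2024).

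**Estimation and allocation tools.** Our estimator builds on multilevel Monte Carlo (Giles, 2008) with a random level (Rhee & Glynn, 2015). Giles & Goda (2019) apply multilevel methods to maxima of conditional means, and Nguyen (2026) uses pilot tests for scalar nested expectations. Removing a logarithm by square-root regularization is due to Audibert & Bubeck (2009), and Zimmert & Seldin (2020) combine that regularizer with entropy. Probing according to a power of the weights appears in Avner et al. (2012), Rouyer & Seldin (2020) and Quinn & Aggarwal (2026). Our rounding schedule follows Levin's work-investment strategy (see Goldreich, 2014). The main new steps in the upper bound are Lemmas 3 and 5. They give nonnegative gain estimates whose second moments retain the factor $1/k$, with no logarithm of $m$, $k$ or $1/\varepsilon$ in their cost.

**Lower bounds.** Theorem 2 uses change of measure in the manner of Mannor & Tsitsiklis (2004). The ratio $\rho_k$ is also a barrier for value oracles (Nemhauser & Wolsey, 1978) and for streaming space (McGregor & Vu, 2017). Theorem 3 uses the latter paper's contrast between random sets and a planted partition, with a different argument for adaptive rollouts.

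## 6 Discussion and Conclusion

The costs of task sampling and rollout noise need not multiply. Adaptive calibration reaches the SkillCover target at the rate $\varepsilon^{-2}$, and for any fixed smaller ratio its cost is optimal up to a constant.

**Limits of the results.** We assume independent bounded rollouts that can be requested adaptively, whereas the SkillCover theorem also permits dependent cells. We do not know whether the factor $\log^3(2\min\{k,1/\varepsilon\})$ can be removed at exactly $1-1/\mathrm e$. Theorem 3 does not determine the dependence on $k$ above the threshold. Our lower bounds use noisy instances and do not show optimality for exact scores. Constants are not optimized, and we report no experiments. The guarantees concern library coverage, not deployed agent success.

## A Formal Rollout Guarantees

**Assumption 1 (Rollout access).** The pool and utilities are fixed. A selector can draw i.i.d. tasks from $P$, which it sees only as indices. It can request a rollout of any $e\in V\cup\{0\}$ on any drawn task $z$. Given the tasks and all earlier outcomes, the score has a law on $[0,1]$ that depends only on $(z,e)$ and has mean $u_e(z)$.

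A selector is *$(\alpha,\varepsilon,\delta)$-correct* if on every instance it returns $\hat S$ with $|\hat S|\le k$ and
$$\Pr\big(F(\hat S)\ge\alpha\,\mathrm{OPT}-\varepsilon\big)\ge1-\delta.$$
Its *cost* is the supremum over instances of its expected number of rollouts. Let $N^\star(\alpha,\varepsilon,\delta)$ be the infimum of the costs of correct selectors.

**Theorem 1 (Coverage under adaptive calibration).** *Suppose Assumption 1 holds and $\varepsilon,\gamma,\delta\in(0,1)$. With its parameters rescaled by constants, ProbeCover is $(\rho_k-\gamma,\varepsilon,\delta)$-correct and has cost*
$$O\big(m(k+\log(2/\delta))\,\varepsilon^{-2}\log^3(2/\gamma)\big).$$
*If scores are deterministic given the task, a variant is $(\rho_k,\varepsilon,\delta)$-correct with cost $O(m(k+\log(2/\delta))\varepsilon^{-2})$. The implied constants are absolute.*

The running time is polynomial in $m$, $1/\varepsilon$, $\log(1/\gamma)$ and $\log(1/\delta)$. As usual for mirror ascent, we count real arithmetic and treat the scalar root searches in the separable update as exact.

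**Theorem 2 (Lower bound for every ratio).** *Let $\alpha\in(0,1]$, $m\ge20k/\alpha$, $\varepsilon\le\alpha/16$ and $\delta\le1/8$. For an absolute constant $c>0$,*
$$N^\star(\alpha,\varepsilon,\delta)\ge c\,\alpha^4\,m(k+\log(1/\delta))/\varepsilon^2.$$

**Corollary 1 (Minimax cost).** *In the range of Theorem 2, every fixed $\alpha<1-1/\mathrm e$ has*
$$N^\star(\alpha,\varepsilon,\delta)=\Theta_\alpha\big(m(k+\log(1/\delta))/\varepsilon^2\big).$$
*For $\alpha=1-1/\mathrm e$, the same holds with an extra factor $O(\log^3(2\min\{k,1/\varepsilon\}))$ in the upper bound.*

**Theorem 3 (Threshold ratio).** *Fix $k\ge2$ and $\alpha\in(0,1)$. For all sufficiently large $m$ and sufficiently small $\varepsilon$, with thresholds and constants depending only on $k$ and $\alpha$,*
$$N^\star(\alpha,\varepsilon,1/8)=\begin{cases}\Theta(m/\varepsilon^2),&\alpha<\rho_k,\\ \Theta(m\log m/\varepsilon^2),&\alpha>\rho_k.\end{cases}$$

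*Full-matrix greedy* is the SkillCover selector. It averages $q$ rollouts in each cell of an $n\times(m+1)$ matrix and takes $k$ greedy steps on the resulting empirical coverage.

**Proposition 1 (Cost of full-matrix greedy).** *Let $m\ge16k$ and let $\varepsilon$ be below an absolute constant. If full-matrix greedy is $(1-1/\mathrm e,\varepsilon,1/8)$-correct, then $n=\Omega(k/\varepsilon)$ and $q=\Omega(1/\varepsilon^2)$.*

## B Estimating Marginal Gains

We first turn probes at several resolutions into one nonnegative estimate. We then construct cheap probes for marginal gains. In Appendices B and C.1–C.3, the parameters are those of Algorithm 1.

### B.1 Preliminaries

**Lemma 1 (Concentration).** *Let $\xi_1,\dots,\xi_n$ be adapted to a filtration, with $0\le a\xi_t\le1$ for a constant $a>0$. Write $\mathbb E_t$ for expectation given the past. For either choice of sign, with probability at least $1-\delta$,*
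$$\pm\sum_t(\xi_t-\mathbb E_t\xi_t)\le a\sum_t\mathbb E_t\xi_t^2+\frac{\log(1/\delta)}a.$$

*Proof.* Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E_t\exp(\pm a\xi_t)\le\exp(\pm a\mathbb E_t\xi_t+a^2\mathbb E_t\xi_t^2)$. Apply Markov's inequality to the resulting supermartingale. □

**Lemma 2 (Estimating one maximum).** *Let $h,\beta\in(0,1)$. On a given task, $M_A$ can be estimated within $h$, with failure probability at most $\beta$, from $O((|A|+1)h^{-2}\log(2/\beta))$ rollouts.*

*Proof.* Given $n$ arms with rewards in $[0,1]$, median elimination (Even-Dar et al., 2006) uses $O(nh^{-2}\log(2/\beta))$ samples. With probability at least $1-\beta/2$, it returns an arm whose mean is within $h/2$ of the best. Apply it to $A\cup\{0\}$. Then estimate the returned arm's mean within $h/2$ from fresh rollouts, using Hoeffding's inequality. □

### B.2 A nonnegative multilevel estimator

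Call a number $D\ge0$ *$h$-accurate for $d$* if
$$(d-2h)_+\le D\le(d-h)_+.$$
Put $h_\ell=2^{-\ell}$. For levels $\ell=1,\dots,L$, define
$$\beta_\ell=4^{-(L-\ell+1)},\qquad c_\ell=\min\{1,\sqrt{\varepsilon/(\gamma h_\ell)}\},\qquad \pi_\ell=h_\ell^2c_\ell.$$
Then $\sum_\ell\pi_\ell\le1/3$.

Let $d\in[0,1]$ and probes $D_1,\dots,D_L\ge0$ be jointly distributed random variables, and put $D_0=0$. Independently, draw level $\ell$ with probability $\pi_\ell$ and set

$$X=\frac{\min\{(D_\ell-D_{\ell-1})_+,\,3h_\ell\}}{\pi_\ell},\qquad X^\sharp=\frac{3h_\ell}{\pi_\ell}\mathbf 1\{D_\ell>0\}. \tag{2}$$

If no level is drawn, both are zero. At most two probes are executed.

**Lemma 3 (Bias, second moment and cost).** *Suppose $\Pr(d>0)\le\kappa$, and each $D_\ell$ fails to be $h_\ell$-accurate for $d$ with probability at most $\kappa\beta_\ell$. Then*
$$0\le X\le X^\sharp\le\frac1{6\eta},\qquad|\mathbb EX-\mathbb Ed|\le4\kappa\varepsilon,\qquad\eta\,\mathbb E(X^\sharp)^2\le\kappa\varepsilon+\gamma\,\mathbb Ed.$$
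*If probing at level $\ell$ has expected cost at most $Kh_\ell^{-2}(L-\ell+1)$, the estimator has expected cost $O(K\Lambda^2)$.*

*Proof.* Write $j=L-\ell$. Then $h_\ell=2^j\varepsilon$ and $c_\ell^{-1}\le2^{j/2}$. Hence $X^\sharp\le3/(h_\ell c_\ell)\le3/\varepsilon\le1/(6\eta)$. Also $X\le X^\sharp$, because $D_{\ell-1}\ge0$.

For the bias, let $\tilde D_\ell$ be the projection of $D_\ell$ onto $[(d-2h_\ell)_+,(d-h_\ell)_+]$. Then $\tilde D_0=D_0=0$. Since $h_{\ell-1}=2h_\ell$, we have $0\le\tilde D_\ell-\tilde D_{\ell-1}\le3h_\ell$. This difference equals the numerator of $X$ when both probes are accurate. Therefore
$$|\mathbb EX-\mathbb E\tilde D_L|\le\sum_{j\ge0}3\cdot2^j\varepsilon\cdot\tfrac5{16}\kappa4^{-j}\le2\kappa\varepsilon.$$
The bias bound follows from $|\tilde D_L-d|\le2\varepsilon\mathbf 1\{d>0\}$.

An accurate probe is positive only if $d>h_\ell$. Thus
$$\mathbb E(X^\sharp)^2\le9\sum_\ell c_\ell^{-1}\big(\Pr(d>h_\ell)+\kappa\beta_\ell\big).$$
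At most $\Lambda$ levels have $j<\Lambda$, and these have $c_\ell=1$. The other levels have $c_\ell^{-1}\le\gamma h_\ell/\varepsilon$, and $\sum_\ell h_\ell\mathbf 1\{d>h_\ell\}\le2d$. Finally, $\sum_\ell c_\ell^{-1}\beta_\ell\le1/2$. Consequently
$$\mathbb E(X^\sharp)^2\le9\big(\Lambda\kappa+2\gamma\mathbb Ed/\varepsilon+\kappa/2\big)\le18(\Lambda\kappa+\gamma\mathbb Ed/\varepsilon).$$
Multiplying by $\eta$ proves the moment bound.

The expected cost is at most $2K\sum_{j\ge0}(j+1)\min\{1,2^{(\Lambda-j)/2}\}=O(K\Lambda^2)$. □

### B.3 Probes for marginal gains

Fix a distribution $p$. Draw $Z\sim P$ and a list $R$ of $k-1$ independent samples from $p$. We suppress the argument $Z$ and write $d_e=(u_e-M_R)_+$.

For $0\le i\le I=\lceil\log_2k\rceil$, let $R_i$ consist of the first $\lceil k2^{-i}\rceil-1$ entries of $R$. Thus $R_0=R$ and $R_I$ is empty. For $r\in\{1,2\}$, draw further independent skills $e_1,\dots,e_r\sim p$ and put
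$$\underline u=\min_{j\le r}u_{e_j},\qquad\underline d=\min_{j\le r}d_{e_j},\qquad\kappa_r=r/k^r.$$

**Lemma 4 (Exchangeability).** *For every $i$, $\Pr(\underline u>M_{R_i})\le4^i\kappa_r$. Moreover, $\mathbb E\underline d\le\kappa_r\mathrm{OPT}$.*

*Proof.* Put $n=\lceil k2^{-i}\rceil$ and append $e_1,\dots,e_r$ to $R_i$. Given $Z$, these $n-1+r$ draws are exchangeable. At most one set of $r$ positions has all its utilities strictly above those at the other positions and the baseline. The probability is therefore at most $\binom{n-1+r}{r}^{-1}\le r/n^r\le4^i\kappa_r$.

For $i=0$, define the analogue of $\underline d$ for every set of $r$ positions. These variables have equal means, and at most one is positive. A positive one is at most the $r$-th largest utility in the list minus $u_0$. The first $k$ positions omit only $r-1$ draws, so their maximum is at least that $r$-th largest utility. Hence $\binom{k-1+r}{r}\mathbb E\underline d\le G(p)\le\mathrm{OPT}$. □

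**The probe.** Given $h,\beta\in(0,1)$, put $b=\beta/20$ and $q=\lceil8h^{-2}\log(1/b)\rceil$. All steps use fresh rollouts on $Z$.

1. For each $i\le I$, use Lemma 2 to estimate $M_{R_i}$ within $h/8$, with failure probability $b8^{-i}$. Let $\theta$ be the largest estimate plus $h/8$. All skills share this threshold.
2. For skill $e$, put $J_e=1+\lceil\log(1+mkp_e)\rceil$. Take up to $J_e$ batches of $q$ rollouts, and let $\bar Y_j$ be the mean of the first $j$ batches. As soon as $\bar Y_j\le\theta+h/2$, stop and return $D(e)=0$. If this never happens, return $D(e)=(\bar Y_{J_e}-\theta-3h/2)_+$.

For the analysis, $D(e)$ is defined for every skill. Step 2 is executed only for $e\in Q$, where $Q$ is drawn independently with the probabilities (1).

**Lemma 5 (Probe accuracy and cost).**

*(a) Given $(Z,R)$, each $D(e)$ fails to be $h$-accurate for $d_e$ with probability at most $4b\le\beta$.*

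*(b) For $r\in\{1,2\}$, $\min_{j\le r}D(e_j)$ fails to be $h$-accurate for $\underline d$ with probability at most $\kappa_r\beta$.*

*(c) The expected number of executed rollouts is $O((m/H)h^{-2}\log(2/\beta))$.*

*Proof.* (a) If estimate $i$ succeeds, then $\theta\ge M_{R_i}$. If all succeed, then $M_R\le\theta\le M_R+h/4$. By Hoeffding's inequality, each one-sided deviation of $\bar Y_j$ from $u_e$ by more than $h/4$ has probability at most $b^j$. So, outside an event of probability $8b/7+2b/(1-b)\le4b$, all estimates succeed and $|\bar Y_j-u_e|\le h/4$ for every $j$.

In that case, stopping with $\bar Y_j\le\theta+h/2$ implies $u_e\le M_R+h$, so the value $0$ is accurate. Otherwise, $\bar Y_{J_e}-\theta-3h/2$ lies between $u_e-M_R-2h$ and $u_e-M_R-h$. Its positive part is accurate.

(b) We first bound the probability that $\theta<\underline u\le M_R$. When $\underline u\le M_R$, let $i$ be the largest index with $\underline u\le M_{R_i}$. This index is determined by $(Z,R,e_1,\dots,e_r)$. It takes the value $i$ with probability at most $4^{i+1}\kappa_r$. For $i<I$ this follows from Lemma 4, and for $i=I$ the bound is at least one. If also $\theta<\underline u$, estimate $i$ has failed. Hence

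$$\Pr(\theta<\underline u\le M_R)\le\sum_{i\ge0}4^{i+1}\kappa_r\,b8^{-i}=8b\kappa_r. \tag{3}$$

Write $w_e=\Pr(u_e>\theta)$. Lemma 4 and (3), with $r=1$, give

$$\sum_ep_ew_e\le2/k. \tag{4}$$

Call $e$ a *false alarm* if $u_e\le\theta$ and $D(e)>0$. Given $(Z,R,\theta)$, the tests of distinct skills are independent. Since $b\le\mathrm e^{-2}$, skill $e$ is a false alarm with conditional probability at most
$$b^{J_e}\le\phi_e:=b(1+mkp_e)^{-2}.$$
These bounds satisfy $\sum_ep_e\phi_e\le b/k$ and $\sum_ep_e^2\phi_e\le b/k^2$.

If each $D(e_j)$ is accurate, their minimum is accurate for $\underline d$. When $\underline d=0$, the minimum is inaccurate only if it is positive. An inaccurate minimum therefore requires one of three events.

- $\underline d>0$ and some $D(e_j)$ is inaccurate. By Lemma 4 and (a), this has probability at most $8b\kappa_r$.
- $\theta<\underline u\le M_R$. By (3), this has probability at most $8b\kappa_r$.
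- All $D(e_j)$ are positive and some $e_j$ is a false alarm. For $r=1$, the probability is at most $b/k$. For $r=2$, either both are false alarms, or one is and the other has utility above $\theta$. By (4), the probability is at most
$$\sum_ep_e^2\phi_e+\Big(\sum_ep_e\phi_e\Big)^2+2\cdot\frac bk\cdot\frac2k\le3b\kappa_2.$$

The total is at most $19b\kappa_r\le\beta\kappa_r$.

(c) Step 1 costs $O(h^{-2}\sum_ik2^{-i}(i+\log(2/\beta)))=O(kh^{-2}\log(2/\beta))$, and $k\le m/H$.

In step 2, a skill with $u_e\le\theta$ uses at most $\sum_{j\ge0}b^j\le2$ batches in expectation. Put $y_e=mp_e$. Testing $e$ thus uses at most $2+w_e\log(1+ky_e)$ batches in expectation. Cauchy–Schwarz gives $\sum_es_e\le2m/H$. Since $\log(1+x)\le\min\{x,\sqrt x\}$, we have $(1+\sqrt y)\log(1+ky)\le2ky$. By (4), the expected number of executed batches is at most
$$\frac{4m}H+\frac{2km}H\sum_ep_ew_e\le\frac{8m}H.\qquad\square$$

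## C Proof of the Coverage Guarantee

The proof of Theorem 1 has two stages. Mirror ascent finds a distribution with large $G$. A sampling procedure then extracts one library of nearly the same value.

### C.1 Supporting lemmas

Fix an optimal library $S^\star$ of size exactly $k$. Let $e^\star=e^\star(Z)$ be its best member on task $Z$, with ties broken by index. For a distribution $p$, define
$$\mu^\star(p)=\mathbb Ed_{e^\star},\qquad\mu(p)=k\sum_ep_e\mathbb Ed_e.$$
Both are at most $\mathrm{OPT}$, the second by Lemma 4.

**Lemma 6 (Concavity and linearization).** *The function $G$ is concave, and $\rho_k\mathrm{OPT}-G(p)\le\mu^\star(p)-\mu(p)$.*

*Proof.* For a task $Z$ and $x\in[u_0(Z),1]$, put $v=\sum_ep_e\mathbf 1\{u_e>x\}$ and $y=\mathbf 1\{u_{e^\star}>x\}$. Let $\varphi(v)=1-(1-v)^k$. Applying $\mathbb E\int_{u_0(Z)}^1(\cdot)\,dx$ to
$$\varphi(v),\qquad y,\qquad y(1-v)^{k-1},\qquad kv(1-v)^{k-1}$$
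gives $G(p)$, $\mathrm{OPT}$, $\mu^\star(p)$ and $\mu(p)$, respectively. Since $\varphi$ is concave and $v$ is linear in $p$, $G$ is concave. The tangent inequality gives
$$\rho_ky=\varphi(y/k)\le\varphi(v)+(1-v)^{k-1}(y-kv).$$
Integrating proves the claim. □

**Lemma 7 (Mirror ascent).** *Write $s_{t,e}=s_e(p_t)$, and suppose $0\le\eta s_{t,e}g_{t,e}\le1/6$ for all $t,e$. Then*
$$\sum_t\sum_{e\in S^\star}g_{t,e}\le\frac{5k}\lambda+\sum_tU_t,\qquad U_t=k\sum_ep_{t,e}\Big(g_{t,e}+\tfrac32\eta s_{t,e}g_{t,e}^2\Big).$$

*Proof.* Let $p^\star$ be uniform on $S^\star$. Then
$$\mathcal B(p^\star,p_1)=\log(m/k)+4H(1-\sqrt{k/m})\le5H.$$
The iterates have positive coordinates because $\psi'(0+)=-\infty$. Their optimality conditions give
$$\eta\langle g_t,p^\star-p_t\rangle=\mathcal B(p^\star,p_t)-\mathcal B(p^\star,p_{t+1})+\big[\eta\langle g_t,p_{t+1}-p_t\rangle-\mathcal B(p_{t+1},p_t)\big].$$

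We bound the bracket one coordinate at a time. Write $x=p_{t,e}$, $s=s_{t,e}$ and $a=\eta g_{t,e}$. We have $x\psi''(x)=1+H/\sqrt{mx}\ge1/s$, so $0\le a\le x\psi''(x)/6$. On $[x,2x]$ we have $\psi''\ge\psi''(x)/3$, and hence $\psi'(2x)-\psi'(x)\ge a$. The concave function
$$z\mapsto a(z-x)-[\psi(z)-\psi(x)-\psi'(x)(z-x)]$$
therefore attains its maximum over $z>0$ in $[x,2x]$. That maximum is at most $3a^2/(2\psi''(x))\le\frac32a^2xs$. Sum over $e$ and $t$, and multiply by $k/\eta$. □

### C.2 Learning a distribution over skills

Put $\zeta=\varepsilon+\gamma\,\mathrm{OPT}$.

**Proposition 2 (Learning stage).** *With probability at least $1-\delta$, $G(\bar p)\ge\rho_k\mathrm{OPT}-16\zeta$. The $T$ rounds have expected cost $O(m(k+\log(2/\delta))\Lambda^3/\varepsilon^2)$.*

*Proof.* Level $\ell$ uses the probe with $(h,\beta)=(h_\ell,\beta_\ell)$. By Lemmas 3 and 5(c), a round has expected cost $O(m\Lambda^2/H)$. Multiplying by $T$ gives the cost bound.

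Fix a round $t$ and condition on all earlier rounds, including their hidden tasks. Write $\mu_t^\star=\mu^\star(p_t)$ and $\mu_t=\mu(p_t)$, and omit other round indices where possible. We apply Lemma 3 three times, with hypotheses supplied by Lemmas 4 and 5.

For the skill $e^\star(Z)$, take $\kappa=1$:
$$\mathbb E_tX_{e^\star}\ge\mu_t^\star-4\varepsilon,\qquad\eta\,\mathbb E_tX_{e^\star}^2\le\zeta. \tag{5}$$
For one independent draw from $p$, take $\kappa=1/k$:
$$k\sum_ep_e\mathbb E_tX_e\le\mu_t+4\varepsilon,\qquad\eta k\sum_ep_e\mathbb E_tX_e^2\le\zeta. \tag{6}$$
For two draws, take $\kappa=2/k^2$ and the probes $\min\{D_\ell(e_1),D_\ell(e_2)\}$. The level is shared, so $X_{e_1}X_{e_2}\le(X^\sharp)^2$ for these probes. Hence
$$\eta\,\mathbb E_t\Big(k\sum_ep_eX_e\Big)^2\le2\zeta. \tag{7}$$

The set $Q$ is independent of $Z$ and all the $X_e$, and $s_e\ge1/H$. Passing from $X$ to $\hat g$ therefore preserves means and multiplies each nonnegative second-moment term by at most $H$. From (5) and (7),
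$$\lambda\,\mathbb E_t\hat g_{e^\star}^2\le\zeta,\qquad\lambda\,\mathbb E_tW^2\le2\zeta. \tag{8}$$

Let $\xi_t=g_{t,e^\star}$. Since $\mathbf 1\{\lambda W>1\}\le\lambda W$, Cauchy–Schwarz and (8) give
$$\mathbb E_t\xi_t\ge\mathbb E_t\hat g_{e^\star}-\lambda\mathbb E_t[\hat g_{e^\star}W]\ge\mu_t^\star-6\zeta.$$
Also $0\le\lambda\xi_t\le1/6$ and $\lambda\mathbb E_t\xi_t^2\le\zeta$.

Next, $\eta s_eg_{t,e}\le\eta X_e\le1/6$. So Lemma 7 applies, and $U_t\le\frac54W\mathbf 1\{\lambda W\le1\}$. Using $\mathbb E_t[s_e\hat g_e^2]=\mathbb E_tX_e^2$ with (6) and (8), we obtain
$$\mathbb E_tU_t\le\mu_t+6\zeta,\qquad0\le\tfrac\lambda2U_t\le1,\qquad\tfrac\lambda2\mathbb E_tU_t^2\le2\zeta.$$

Apply Lemma 1 to $\xi_t$ with $a=\lambda$ and to $U_t$ with $a=\lambda/2$. With probability at least $1-\delta$,
$$\sum_t\xi_t\ge\sum_t\mu^\star_t-7T\zeta-\frac{\log(2/\delta)}\lambda,\qquad\sum_tU_t\le\sum_t\mu_t+8T\zeta+\frac{2\log(2/\delta)}\lambda.$$
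Because the gains are nonnegative, $\xi_t\le\sum_{e\in S^\star}g_{t,e}$. Lemma 7 now yields
$$\frac1T\sum_t(\mu_t^\star-\mu_t)\le15\zeta+\frac{5k+3\log(2/\delta)}{\lambda T}\le16\zeta.$$
Lemma 6 and Jensen's inequality finish the proof. □

### C.3 Extracting one library

Let $\nu$ be a distribution over libraries of size at most $k$ from which we can sample. Put $v=\mathbb E_{S\sim\nu}F(S)$.

**Lemma 8 (Coverage certificates).** *For $a>0$ and $\delta\in(0,1)$, one can compute $\hat v$ such that $(1-2\gamma)v-a\le\hat v\le v$ with probability at least $1-\delta$. The expected cost is $O(k\Lambda^3a^{-2}\log(2/\delta))$.*

*Proof.* If $a\ge1$, return $0$. Otherwise, let $\varepsilon'\in(a/24,a/12]$ be a power of two and put $\eta'=\varepsilon'/(18\Lambda)$. We use Lemma 3 with these parameters and $\kappa=1$.

Draw $Z\sim P$ and $S\sim\nu$, and let $d=M_S-u_0$. At level $\ell$, use Lemma 2 to estimate $M_S$ and $u_0$ within $h_\ell/4$, each with failure probability $\beta_\ell/2$. When both succeed, $D_\ell=(\hat M_S-\hat u_0-3h_\ell/2)_+$ is accurate.

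Let $\bar X$ average $\lceil\log(2/\delta)/(\eta'\varepsilon')\rceil$ independent copies of $X$, each of expected cost $O(k\Lambda^2)$. By Lemmas 1 and 3, with probability at least $1-\delta$,
$$|\bar X-v|\le6\varepsilon'+\gamma v\le a/2+\gamma v.$$
Return $\hat v=(\bar X-a/2)/(1+\gamma)$. □

**Lemma 9 (Rounding).** *One can find a library with $F(S)\ge(1-4\gamma)v-3\varepsilon$, with probability at least $1-\delta$, at expected cost $O(k\Lambda^3\varepsilon^{-2}\log(2/\delta))$.*

*Proof.* Compute a certificate $\hat v$ for $\nu$ with accuracy $\varepsilon$ and failure probability $\delta/3$. Set $\tau=(1-2\gamma)\hat v-2\varepsilon$.

Run at most $n=\lceil4\log(3/\delta)\rceil$ independent sweeps. For each $j=0,\dots,L+1$, a sweep draws $3^j$ libraries from $\nu$. It certifies each one by Lemma 8, with accuracy $2^j\varepsilon$ and failure probability $\delta6^{-j}/(6n)$. After each sweep, stop and return a library whose certificate is at least $\tau$, if there is one. If no sweep finds one, return the empty library.

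With probability at least $1-2\delta/3$, $\hat v$ and all certificates in the $n$ potential sweeps are valid. Then any accepted library has $F(S)\ge\tau\ge(1-4\gamma)v-3\varepsilon$.

Define $\xi(S)=(1-2\gamma)(F(S)-v)+2\varepsilon$. Call a draw at index $j$ *qualifying* if $\xi(S)\ge2^j\varepsilon$, and let $P_j$ be the probability of this. With valid certificates, a qualifying draw reaches $\tau$. Since $\xi\le2=2^{L+1}\varepsilon$,
$$\xi\le\varepsilon+\sum_{j=0}^{L+1}2^j\varepsilon\,\mathbf 1\{\xi\ge2^j\varepsilon\}.$$
As $\mathbb E\xi=2\varepsilon$, we get $\sum_j2^jP_j\ge1$. Because $\sum_j(2/3)^j\le3$, some $j$ has $3^jP_j\ge1/3$. Each sweep therefore contains a qualifying draw with probability at least $1-\exp(-1/3)\ge1/4$. The total failure probability is at most $2\delta/3+(3/4)^n\le\delta$.

One sweep has expected cost
$$O\Big(k\Lambda^3\varepsilon^{-2}\sum_j(3/4)^j\big(j+\log(12n/\delta)\big)\Big)=O\big(k\Lambda^3\varepsilon^{-2}\log(2/\delta)\big).$$
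Sweep $i$ starts with probability at most $(3/4)^{i-1}+\delta$, and its cost is independent of whether it starts. The expected number of sweeps is at most $4+n\delta=O(1)$. □

### C.4 Population coverage guarantee

*Proof of Theorem 1.* Apply Lemma 9 to the law of $k$ independent draws from $\bar p$, for which $v=G(\bar p)\le\mathrm{OPT}$. Together with Proposition 2, this gives
$$F(\hat S)\ge\rho_k\mathrm{OPT}-20\zeta=(\rho_k-20\gamma)\mathrm{OPT}-20\varepsilon$$
with probability at least $1-2\delta$. The rounding cost is within the bound of Proposition 2 because $k\le m$. To obtain the stated guarantee, run the algorithm with $\delta/2$ and with $\varepsilon/20$ and $\gamma/20$ rounded down to powers of two.

With deterministic scores, every gain $d$ can be read exactly. Take $X=d$, $X^\sharp=\mathbf 1\{d>0\}$, $\gamma=0$ and $\Lambda=1$. The three displayed bounds of Lemma 3 then hold directly. A round costs at most $k+2m/H=O(m/H)$ rollouts in expectation, and one copy of $X$ in Lemma 8 costs at most $k+1$. The remaining proof is unchanged. □

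*Proof of Corollary 1.* The lower bounds are Theorem 2. For the upper bounds, $(1-1/k)^k\le\exp(-1-1/(2k))$ implies
$$\rho_k\ge1-1/\mathrm e+1/(11k).$$
If $\alpha<1-1/\mathrm e$, use Theorem 1 with $\gamma=1-1/\mathrm e-\alpha$. If $\alpha=1-1/\mathrm e$, use it with accuracy $\varepsilon/2$ and $\gamma=\max\{1/(11k),\varepsilon/2\}$, noting that $\mathrm{OPT}\le1$. □

## D Proofs of the Lower Bounds

We first hide useful skills among copies of the baseline. We then hide a partition among random skills. The last construction makes greedy mistake noise for coverage.

### D.1 Every constant ratio

*Proof of Theorem 2.* Consider a correct selector of finite cost $N$, and let $N_e$ count its rollouts of skill $e$. Put $h=4\varepsilon/\alpha\le1/4$. All scores are Bernoulli, with mean $1/2$ unless stated otherwise. The binary relative entropy satisfies
$$\mathrm{kl}(\tfrac12,\tfrac12+h)=-\tfrac12\log(1-4h^2)\le3h^2.$$

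**The term $mk$.** A task consists of independent bits $\omega_e\sim\mathrm{Bernoulli}(1/k)$ for $e\in V$. In the instance indexed by $A\subseteq V$, each $e\in A$ has $u_e=1/2+h\omega_e$. Let $\mathbb P_A$ be the law of the transcript.

If $|A|=k$, then $\mathrm{OPT}=\rho_kh\ge0.6h$ and $F(S)\le h|S\cap A|/k$. A successful output must contain at least $0.35\alpha k$ members of $A$. Hence $\mathbb E_A|\hat S\cap A|\ge0.3\alpha k$.

Now let $|A|=k-1$ and $e\notin A$. Let $N_{i,e}$ count the rollouts of $e$ on the $i$-th task. Condition on all task bits, and apply joint convexity and the chain rule for relative entropy. Under instance $A$, the counts are independent of the bits of $e$, so
$$\mathrm{KL}(\mathbb P_A\|\mathbb P_{A\cup\{e\}})\le3h^2\sum_i\mathbb E_A[\omega_{i,e}N_{i,e}]=\frac{3h^2}k\,\mathbb E_AN_e.$$

Average over a uniform pair $(A,e)$ of this form. The average of $\mathbb P_{A\cup\{e\}}(e\in\hat S)$ is at least $0.3\alpha$. The average of $\mathbb P_A(e\in\hat S)$ is at most $2k/m\le0.1\alpha$, and that of $\mathbb E_AN_e$ is at most $2N/m$. Pinsker's and Jensen's inequalities give $0.2\alpha\le\sqrt{3h^2N/(km)}$. Therefore
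$$N\ge\frac{\alpha^4mk}{1200\,\varepsilon^2}.$$

**The term $m\log(1/\delta)$.** In the instance with all means $1/2$, at least $m-2k\ge m/2$ skills are returned with probability at most $1/2$. For each such $e$, consider the alternative with $u_e=1/2+h$ on every task. There, $e$ must be returned with probability at least $1-\delta$. The chain rule and data processing give
$$3h^2\,\mathbb E_\emptyset N_e\ge\mathrm{kl}(\tfrac12,1-\delta)\ge\tfrac12\log\frac1{4\delta}\ge\tfrac16\log\frac1\delta.$$
Summing over $e$ yields $N\ge\alpha^2m\log(1/\delta)/(576\varepsilon^2)$. Averaging the two lower bounds proves the theorem. □

### D.2 The threshold ratio

*Proof of Theorem 3.* The case $\alpha<\rho_k$ follows from Theorems 1 and 2. Suppose $\alpha>\rho_k$.

**Upper bound.** Fix a power of two $\gamma\le(1-\alpha)/2$. Modify the level-$\ell$ probe in Lemma 8 to run every skill and the baseline $\lceil8h_\ell^{-2}\log(2(k+1)/\beta_\ell)\rceil$ times. For any fixed library of size $k$, the empirical means estimate both $M_S$ and $u_0$ within $h_\ell/4$, with probability at least $1-\beta_\ell$.

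The same rollouts thus give certificates for all $\binom mk$ libraries. Give each accuracy $\varepsilon$ and failure probability $1/(8\binom mk)$, and return the library with the largest certificate. This selector is correct and costs $O_{k,\alpha}(m\log m/\varepsilon^2)$.

**Hard instances.** Put $h=2\varepsilon/(\alpha-\rho_k)$ and assume $h\le1/4$ and $m\ge8k^3$. Scores are Bernoulli, with $u_0=1/2$ and $u_e=1/2+h\omega_e$.

Under $\mathbb P_0$, the bits of a task are independent $\mathrm{Bernoulli}(1/k)$. For a $k$-set $S$, the instance $\mathbb P_S$ differs only in that $(\omega_e)_{e\in S}$ has exactly one nonzero entry, placed uniformly. In that instance $\mathrm{OPT}=h$, while libraries disjoint from $S$ have value at most $\rho_kh<\alpha h-\varepsilon$. A successful output must meet $S$.

Consider a correct selector of finite cost $N$. Set
$$B=\Big\lfloor\frac{\log(m/k^2)}{6kh^2}\Big\rfloor,$$
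which is positive for small $\varepsilon$. *Flag* a skill once it has received $B$ rollouts or is included in the output. Let $f_e$ be the probability under $\mathbb P_0$ that $e$ is ever flagged. Then $\sum_ef_e\le N/B+k$.

Let $\tau_S$ be the first time that a member of $S$ is flagged or the selector halts. Let $E_{S,e}$ be the event that $e$ is flagged at time $\tau_S$. Correctness implies
$$\sum_{e\in S}\mathbb P_S(E_{S,e})\ge7/8. \tag{9}$$

**A second-moment bound.** Fix $e$ and consider sets $S\ni e$. Use the filtration that initially reveals the selector's random seed and the bits of $e$ on all tasks, and then reveals rollout outcomes one at a time. The initial information has the same law under $\mathbb P_0$ and $\mathbb P_S$.

Let $x_0,x_S\in[1/2,1/2+h]$ be the conditional success probabilities of the next rollout under the two laws. They agree for the baseline and for $e$. They also agree for any skill outside $S$. Indeed, its bits have the same prior under both laws and are independent of the other bits, and the likelihood of the outcomes factorizes over skills.

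Let $\mathcal L_S$ be the likelihood ratio of $\mathbb P_S$ to $\mathbb P_0$ in this filtration, stopped at $\tau_S$. It changes only at rollouts of $S\setminus\{e\}$, hence at most $kB$ times, and is a bounded $\mathbb P_0$-martingale.

For $S,S'\ni e$, a rollout leaves the product $\mathcal L_S\mathcal L_{S'}$ unchanged in conditional expectation unless both processes are still running and the skill lies in $(S\cap S')\setminus\{e\}$. In that case the expectation is multiplied by
$$1+\frac{(x_S-x_0)(x_{S'}-x_0)}{x_0(1-x_0)}\le\exp(6h^2).$$
For the terminal values, it follows that $\mathbb E_0[\mathcal L_S\mathcal L_{S'}]=1$ when $S\cap S'=\{e\}$. Otherwise this expectation is at most $\exp(6h^2kB)\le m/k^2$.

Two independent uniform $k$-sets containing $e$ share another element with probability at most $k^2/m$. So the average $\bar{\mathcal L}_e$ of $\mathcal L_S$ over $S\ni e$ satisfies $\mathbb E_0\bar{\mathcal L}_e^2\le2$. By change of measure and Cauchy–Schwarz,
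$$\operatorname*{avg}_{S\ni e}\mathbb P_S(E_{S,e})\le\mathbb E_0\big[\bar{\mathcal L}_e\mathbf 1\{e\text{ is ever flagged}\}\big]\le\sqrt{2f_e}.$$

Averaging (9) over $S$ now gives
$$\frac78\le\frac km\sum_e\sqrt{2f_e}\le k\sqrt{\frac{2(N/B+k)}m}.$$
Since $m\ge8k^3$, we conclude that $N\ge Bm/(4k^2)=\Omega_{k,\alpha}(m\log m/\varepsilon^2)$. □

### D.3 Full-matrix greedy

*Proof of Proposition 1.* Put $h=8\varepsilon$. Both instances below have $k$ *useful* skills. Each adds $h/k$ to coverage, and other skills add nothing. Since $(1-1/\mathrm e)h-\varepsilon\ge h/2$, a correct selector retains at least $7k/16$ useful skills in expectation.

**Number of tasks.** Choose the useful set uniformly at random. With probability $h$, a task gives score $1$ to one uniformly chosen useful skill. All other scores are $0$.

The matrix reveals at most $nh$ useful skills in expectation. Given the matrix, each all-zero column is useful with probability at most $k/m$. Thus $7k/16\le nh+k^2/m$, which gives $n\ge3k/(8h)$.

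**Number of repetitions.** Divide the tasks into $k$ equally likely regions. On region $j$, useful skill $j$ scores exactly $1/2+h$, and a separate decoy skill $j$ has $\mathrm{Bernoulli}(1/2)$ scores. Every other score is exactly $1/2$.

A sum of $q$ independent random signs has second moment $q$ and fourth moment at most $3q^2$. By the Paley–Zygmund inequality and symmetry, a decoy's cell mean in its own region is at least $1/2+1/(4\sqrt q)$ with probability at least $3/32$.

Call a region *typical* if it has at most $5n/k$ calibration tasks and at least $n/(20k)$ such high decoy cells. The first condition fails with probability at most $1/5$, by Markov's inequality. For small $\varepsilon$, the second fails with probability at most $1/20$, by Chebyshev's inequality and $n/k\ge3/(8h)$. The expected number of atypical regions is therefore at most $k/4$.

Suppose $q<(404h)^{-2}$, so that $1/(4\sqrt q)>101h$. Whatever has already been selected, an unselected decoy of a typical region has empirical marginal gain above $100h/(20k)=5h/k$. A useful skill of a typical region has gain at most $5h/k$. Greedy thus takes every typical decoy before any typical useful skill.

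It follows that greedy retains no more useful skills than there are atypical regions. This contradicts the required expectation of $7k/16$. Hence $q\ge(404h)^{-2}$. □
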